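\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thk}{\theta_{\mathrm{HK}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{An Information-Theoretic Analysis of Random Coin Tossing:\\ Every Detectable Bias Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A biased coin is tossed at the times of a hidden renewal process and a fair coin at all other times. We show that the bias can be recovered from a single trajectory whenever its presence can be detected, and that the critical bias is detectable for some renewal laws but not for others. This answers two questions left open by Levin, Pemantle and Peres (2001). If the number of renewals grows polynomially, then above the critical bias maximum likelihood attains the rate exponent of an observer who is told the renewal times. No mixing is assumed.
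\end{abstract}

\section{Introduction}

Likelihood theory for hidden Markov models usually rests on ergodicity of the hidden chain \citep{leroux,douc}. Random coin tossing, introduced by \citet{hk}, is perhaps the simplest model in which this is unavailable. Let $\xi_1,\xi_2,\dots$ be independent gaps with a known law $K$ on $\{1,2,\dots\}\cup\{\infty\}$, and let $\tau$ be the set of their finite partial sums, including $0$. Given $\tau$, the tosses $X_1,X_2,\ldots\in\{-1,1\}$ are independent and $X_n$ has mean $\theta\one\{n\in\tau\}$. The bias $\theta\in[-1,1]$ is unknown and only the tosses are observed. Write $\sfP_\theta$ for their law and set
\[
u_n=\Pr(n\in\tau),\qquad U_n=\sum_{i=1}^n u_i,\qquad \thk=\Big(\sum_{i\ge1}u_i^2\Big)^{-1/2}.
\]
We fix a lag $r\geq 1$ with $u_r>0$, and call $K$ recurrent if $K(\infty)=0$. When the gaps have infinite mean, the biased tosses have density zero and limiting frequencies say nothing about $\theta$.

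Call $\theta$ \emph{detectable} if $\sfP_\theta\perp\sfP_0$. Detectability is monotone in $|\theta|$, and we let $\theta_c$ be the infimum of the positive detectable biases. \citet{hk} showed that every $\theta\ne0$ is detectable if $\sum u_i^2=\infty$, and their second moment argument gives $\theta_c\ge\thk$ in general. \citet{lpp} discovered that a phase transition, $0<\theta_c<1$, can occur. They also recovered $\theta$ in two regimes: by linear estimators when $\sum u_i^2=\infty$, and from long runs of heads when $u_n$ follows a suitable power law and $\theta$ exceeds an explicit sufficient level. Two questions remained, and to our knowledge neither has since been answered. Does $\sfP_\theta\perp\sfP_0$ imply $\sfP_\theta\perp\sfP_\vartheta$ for every $\vartheta\neq\theta$? And when there is a phase transition, is $\theta_c$ itself detectable?

Our starting point is the analysis of linear auto-regressions by \citet{ziemann}, which builds on \citet{zhang} and \citet{xu}. It compares the laws of entire trajectories in Hellinger distance, charges the maximum likelihood estimator (MLE) only for the information it carries about the data, and converts to a parameter error at the very end. Mixing never enters. There the conversion comes from a formula for Gaussian measures. We find that one conditional moment identity does the same job for a hidden renewal process. Some of our statements use the growth condition
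\begin{equation}\label{eq:growth}
U_n\ge n^{\alpha}\quad\text{for some $\alpha>0$ and all large $n$.}
\end{equation}

\begin{theorem}\label{thm:main}
Fix any gap law $K$.
\begin{enumerate}
\item[(i)] If $\theta$ is detectable, then $\sfP_\theta\perp\sfP_\vartheta$ for every $\vartheta\ne\theta$. Moreover, the estimator $\widetilde\theta_n$ in \eqref{eq:estimator} converges to $\theta$ almost surely under $\sfP_\theta$, for every detectable $\theta$.
\item[(ii)] If \eqref{eq:growth} holds and $|\theta|>\theta_c$, then the MLE $\widehat\theta_n$ over $[-1,1]$ based on $X_{1:n}$ satisfies
\[
|\widehat\theta_n-\theta|\le U_n^{-1/2+o(1)}\qquad\text{almost surely under }\sfP_\theta .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:critical}
Both behaviors occur at the critical bias.
\begin{enumerate}
\item[(i)] If \eqref{eq:growth} holds and $\thk<\theta_c\le1$, then $\theta_c$ is not detectable. There is a recurrent gap law that satisfies these hypotheses and has $0<\theta_c<1$.
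\item[(ii)] For every $\theta_\star\in(0,1)$ there is a recurrent gap law for which $\theta_c=\theta_\star$ and $\theta_c$ is detectable.
\end{enumerate}
\end{theorem}

Several comments are in order. 1) The exponent $1/2$ is optimal. Revealing $\tau$ shows that the KL-divergence between the laws of $X_{1:n}$ at two interior biases is $O(U_n(\theta-\vartheta)^2)$, so no estimator has error $o(U_n^{-1/2})$ uniformly on an interval. 2) For the returns of simple random walk on $\mathbb Z$, the MLE has error at most $n^{-1/4+o(1)}$ at every $\theta\neq0$, although $\sum u_i^2$ diverges only logarithmically. 3) The estimator in Theorem~\ref{thm:main}(i) is not the MLE, whose consistency we do not claim for every gap law. We also do not decide the critical case for laws with $0<\theta_c=\thk$. 4) The likelihood is the partition function of a disordered pinning model \citep{giacomin}, and detectability corresponds to strong disorder. The route through Lemmas~\ref{lem:local}--\ref{lem:growth} is modeled on work on directed polymers. There, \citet{ch} showed that strong disorder forces localization, and \citet{jl1,jl2} used localization to prove weak disorder at the critical point when it lies above the $L^2$ threshold. We use none of their statements and give direct proofs for our model.

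\section{Information-Theoretic and Renewal Preliminaries}

For laws $p,q$ on a finite set, let $d_{\mathrm H}^2(p,q)=1-\sum\sqrt{pq}$ and $d_{\mathrm{TV}}(p,q)=\frac12\sum|p-q|$, so that $d_{\mathrm{TV}}\le\sqrt2\,d_{\mathrm H}$. Mutual information is denoted $I(\cdot\parallel\cdot)$.

\begin{lemma}[\citealp{dv}]\label{lem:dv}
Let $(X,Y)$ take finitely many values, and let $Y'$ be a copy of $Y$ independent of $X$. For every $F$ with values in $[-\infty,\infty)$,
$\E F(X,Y)\le I(Y\parallel X)+\log\E e^{F(X,Y')}$.
\end{lemma}

We also use $\sfP_\theta$ and $\E_\theta$ for events and variables that involve $\tau$; singularity always refers to the tosses alone. Let $\F_n=\sigma(X_{1:n})$ and $\G_n=\sigma(X_{1:n},\tau\cap[0,n])$. At a finite $\G$-stopping time that lies in $\tau$, the pair $(\tau,X)$ starts afresh. We refer to this as regeneration. Define
\[
\pi_n=\sfP_\theta(n\in\tau\mid\F_{n-1}),\qquad m_n=\E_\theta[X_n\mid\F_{n-1}]=\theta\pi_n,\qquad V_n=\sum_{i=1}^n m_i^2 .
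\]
These are always computed at the bias that generates the data. The likelihood of $X_{1:n}$ relative to $\sfP_0$ is
\begin{equation}\label{eq:lik}
L_n(\theta)=\E_\tau\prod_{i\in\tau\cap[1,n]}(1+\theta X_i)=\prod_{i=1}^n(1+m_iX_i),
\end{equation}
where $\E_\tau$ averages over $\tau$ with the tosses held fixed. The filter $\pi_n$ is complicated, but it enters the following two conditional moments in the same way.

\begin{lemma}\label{lem:identity}
For all $n,k\ge1$, we have $\E_\theta[X_nX_{n+k}\mid\F_{n-1}]=\theta u_k\,\E_\theta[X_n\mid\F_{n-1}]$.
\end{lemma}

\begin{proof}
Conditioning on $\tau$ shows that the left side is $\theta^2\sfP_\theta(n\in\tau,\ n+k\in\tau\mid\F_{n-1})$. By regeneration this equals $\theta^2\pi_nu_k$.
\end{proof}

The other three lemmas of this section are standard.

\begin{lemma}\label{lem:slln}
Fix $k\ge0$. Let $w_i\in[-1,1]$ be $\F_{i-1}$-measurable and put $W_n=\sum_{i\le n}w_i^2$. Let $e_i$ be uniformly bounded and $\F_{i+k}$-measurable with $\E_\theta[e_i\mid\F_{i-1}]=0$. Almost surely, $\sum_{i\le n}w_ie_i$ is bounded if $W_\infty<\infty$ and is $o(W_n)$ if $W_\infty=\infty$.
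\end{lemma}

\begin{proof}
Each residue class of $i$ modulo $k+1$ gives a martingale with predictable quadratic variation $O(W_n)$. Such a martingale converges where its variation is finite, and is of smaller order than its variation elsewhere.
\end{proof}

\begin{lemma}\label{lem:detect}
\begin{enumerate}
\item[(a)] The following are equivalent: $\theta$ is detectable; $L_n(\theta)\to\infty$ almost surely under $\sfP_\theta$; $V_n\to\infty$ almost surely under $\sfP_\theta$.
\item[(b)] If $0<\vartheta\le\theta$ and $\vartheta$ is detectable, then $L_n(\vartheta)\to\infty$ almost surely under $\sfP_\theta$, and $\theta$ is detectable.
\item[(c)] If $\sup_n\E_0L_n(\theta)^p<\infty$ for some $p>1$, then $\theta$ is not detectable. In particular $\theta_c\ge\thk$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first equivalence is the Lebesgue decomposition along a filtration. The second is a case of the criterion of \citet{kls}, and can be seen as follows. On $\{V_\infty<\infty\}$, the quantity $\log L_n(\theta)\le V_n+\sum_{i\le n}m_i(X_i-m_i)$ is bounded above by Lemma~\ref{lem:slln}. Conversely, $\frac12(\sqrt{1+m}+\sqrt{1-m})\le e^{-m^2/8}$, so $L_n(\theta)^{-1/2}e^{V_n/8}$ is a nonnegative $\sfP_\theta$-supermartingale and is almost surely bounded.

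(b) Take independent uniform variables $\zeta_i$ on $[0,1]$, independent of $\tau$, and set
\begin{equation}\label{eq:coupling}
X_i^\theta=1\quad\Longleftrightarrow\quad \zeta_i\le\tfrac12(1+\theta\one\{i\in\tau\}).
\end{equation}
Then $X^\theta\ge X^\vartheta$, and $L_n(\vartheta)$ is nondecreasing in each toss. This proves the first claim. The second follows since $L_n(\vartheta)$ is a nonnegative martingale under $\sfP_0$.

(c) Uniform integrability gives $\sfP_\theta\ll\sfP_0$. Expanding \eqref{eq:lik} in the orthonormal monomials $\prod_{i\in S}X_i$ gives $\E_0L_n(\theta)^2\le\sum_{j\ge0}(\theta^2\sum_{i\ge1}u_i^2)^j$.
\end{proof}

\begin{lemma}\label{lem:renewal}
Let $N_n=|\tau\cap[1,n]|$ and $\mu_n=\E\min(\xi_1,n+1)$. For all integers $n,j\ge1$,
\[
n+1\le(1+U_n)\mu_n\le2(n+1),\qquad \Pr(N_n<j)\le\frac{2j}{1+U_n},\qquad 1+U_{2n}\le4(1+U_n).
\]
\end{lemma}

\begin{proof}
The sum $\sum_{i\le N_n+1}\min(\xi_i,n+1)$ lies in $[n+1,2n+1]$, and Wald's identity gives the first claim. If $N_n<j$, then $\sum_{i\le j}\min(\xi_i,n+1)\ge n+1$, and Markov's inequality gives the second. The third follows from the first and $\mu_{2n}\ge\mu_n$.
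\end{proof}

\section{Learning the Bias in Hellinger Distance}

We now run the argument of \citet[Section 3]{ziemann}. The Hellinger distance between two trajectory laws saturates at one, so we keep its conditional increments in the exponent, as in the theory of Hellinger processes \citep{js}.

\begin{theorem}\label{thm:hellinger}
Let $c_0=u_r^2/(32(r+1))$. For every gap law, all $\theta,\vartheta\in[-1,1]$ and all $n>r$,
\begin{equation}\label{eq:exp}
\E_\theta\exp\left(\frac12\log\frac{L_n(\vartheta)}{L_n(\theta)}+c_0(\vartheta-\theta)^2V_{n-r}\right)\le1 .
\end{equation}
Every estimator $\bar\theta=\bar\theta(X_{1:n})$ with $L_n(\bar\theta)\ge e^{-1}L_n(\theta)$ satisfies
\begin{equation}\label{eq:mi}
c_0\,\E_\theta\big[(\bar\theta-\theta)^2V_{n-r}\big]\le I(\bar\theta\parallel X_{1:n})+\tfrac12 .
\end{equation}
For the MLE over $[-1,1]$, the variable $c_0(\widehat\theta_n-\theta)^2V_{n-r}$ has mean at most $2\log(9n)$, and it exceeds $2\log(9n/\delta)$ with probability at most $\delta$.
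\end{theorem}

Thus $V_n$ plays the part of the Gramian in a linear system. By Lemma~\ref{lem:detect}(a), it is also the quantity that decides detectability.

\begin{proof}
Let $h_i$ be the Hellinger distance between the conditional laws of $X_{i:i+r}$ given $\F_{i-1}$ under $\theta$ and under $\vartheta$. Histories with $L_{i-1}(\vartheta)=0$ contribute nothing to \eqref{eq:exp} and may be ignored. The function $f=X_i(X_{i+r}-\vartheta u_r)$ satisfies $|f|\le2$, and so
\begin{equation}\label{eq:block}
\begin{aligned}
u_r|\theta-\vartheta||m_i|&=\big|\E_\theta[f\mid\F_{i-1}]-\E_\vartheta[f\mid\F_{i-1}]\big| &&(\text{Lemma~\ref{lem:identity}, twice})\\
&\le4\sqrt2\,h_i. &&(d_{\mathrm{TV}}\le\sqrt2\,d_{\mathrm H})
\end{aligned}
\end{equation}
Fix a residue $j$ modulo $r+1$. Partition $[1,n]$ into the blocks $[i,i+r]$ with $i\equiv j$ and $1\le i\le n-r$, together with an initial and a final piece. The square root of the likelihood ratio factors over this partition. Given the past, the factor of a block has mean $1-h_i^2\le e^{-h_i^2}$, and each other factor has mean at most one. Successive conditioning and \eqref{eq:block} yield
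\[
\E_\theta\left[\sqrt{\frac{L_n(\vartheta)}{L_n(\theta)}}\,\exp\Bigg(\frac{u_r^2(\vartheta-\theta)^2}{32}\sum_{i\le n-r,\ i\equiv j}m_i^2\Bigg)\right]\le1 .
\]
Averaging over $j$ and using convexity of the exponential proves \eqref{eq:exp}.

Let $F(X_{1:n},\vartheta)$ be the exponent in \eqref{eq:exp}. Then
\[
\begin{aligned}
c_0\,\E_\theta\big[(\bar\theta-\theta)^2V_{n-r}\big]-\tfrac12&\le\E_\theta F(X_{1:n},\bar\theta) &&(L_n(\bar\theta)\ge e^{-1}L_n(\theta))\\
&\le I(\bar\theta\parallel X_{1:n}). &&(\text{Lemma~\ref{lem:dv} and \eqref{eq:exp}})
\end{aligned}
\]

Finally, let $\bar\theta$ be $\widehat\theta_n$ rounded \emph{toward zero} to a multiple of $1/n$. For $x=\pm1$ we have $1+\widehat\theta_nx\le(1+1/n)(1+\bar\theta x)$. Hence $L_n(\bar\theta)\ge e^{-1}L_n(\widehat\theta_n)\ge e^{-1}L_n(\theta)$ by \eqref{eq:lik}. There are $2n+1$ possible values of $\bar\theta$, so the mutual information in \eqref{eq:mi} is at most $\log(2n+1)$. Markov's inequality in \eqref{eq:exp} and a union bound over the same values give $c_0(\bar\theta-\theta)^2V_{n-r}\le\frac12+\log((2n+1)/\delta)$ with probability at least $1-\delta$. Both claims about the MLE now follow from $(\widehat\theta_n-\theta)^2V_{n-r}\le2(\bar\theta-\theta)^2V_{n-r}+2$, together with $2c_0\le1$ and $e(2n+1)\le9n$.
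\end{proof}

\section{Proof of the Recovery Theorem}

Changing the sign of all tosses changes the sign of the bias, so we take $\theta>0$.

\paragraph{Proof of Theorem~\ref{thm:main}(i).}
Let $\theta$ be detectable and $\vartheta\ne\theta$. Since $V_n\to\infty$, \eqref{eq:exp} forces $L_n(\vartheta)/L_n(\theta)\to0$ in $\sfP_\theta$-probability. For any $\varepsilon>0$, the event $\{L_n(\vartheta)\le\varepsilon L_n(\theta)\}$ therefore has $\sfP_\theta$-probability tending to one, while its $\sfP_\vartheta$-probability is at most $\varepsilon$. Thus $\sfP_\theta\perp\sfP_\vartheta$.

For a general gap law we have no guarantee that $V_n$ outgrows the $\log n$ in Theorem~\ref{thm:hellinger}. We therefore use the likelihood only to weight the identity of Lemma~\ref{lem:identity}. Let $Q$ consist of the rationals in $[-1,1]$ and $\pm\theta_c$, and let $\lambda$ be a probability on $Q$ that charges every point. The mixture likelihood is positive and factors as
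\[
\bar L_n=\sum_{\vartheta\in Q}\lambda(\vartheta)L_n(\vartheta)=\prod_{i=1}^n(1+w_iX_i),
\]
where $w_i$ is the conditional mean of $X_i$ given $\F_{i-1}$ under the mixture. Define
\begin{equation}\label{eq:estimator}
\widetilde\theta_{n+r}=\frac{\sum_{i\le n}w_iX_iX_{i+r}}{u_r\sum_{i\le n}w_iX_i},
\end{equation}
with value zero if the denominator vanishes. There is a detectable $\vartheta\in Q\cap(0,\theta]$, so $\bar L_n\to\infty$ almost surely under $\sfP_\theta$ by Lemma~\ref{lem:detect}(b). Put $W_n=\sum_{i\le n}w_i^2$. As $\log(1+x)\le x-x^2/4$ on $(-1,1]$,
\[
\sum_{i\le n}w_iX_i\ge\log\bar L_n+W_n/4 .
\]
The likelihood itself thus bounds the denominator from below. The variables $e_i=X_i(X_{i+r}-\theta u_r)$ are centered given $\F_{i-1}$ by Lemma~\ref{lem:identity}. For large $n$ we obtain
\[
|\widetilde\theta_{n+r}-\theta|\le\frac{|\sum_{i\le n}w_ie_i|}{u_r(\log\bar L_n+W_n/4)},
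\]
which tends to zero by Lemma~\ref{lem:slln}. \hfill$\blacksquare$

\medskip
For part (ii) we must show that $V_n$, once it diverges, is nearly as large as $U_n$. First, the filter cannot lose track of the renewals for good.

\begin{lemma}\label{lem:local}
If $\theta>\thk$ is detectable, then $\limsup_n\pi_n>0$ almost surely under $\sfP_\theta$.
\end{lemma}

\begin{proof}
Choose $k$ with $s=\theta^2\sum_{j=1}^ku_j^2>1$. Put $d_i=m_iX_i$ for $i\ge1$ and $d_i=0$ otherwise, and let $g_t=\theta\sum_{j=1}^ku_jd_{t-j}$. Recall that $V_n\to\infty$.

For $j\ge1$, the variable $X_im_{i+j}-\theta u_jm_i$ is centered given $\F_{i-1}$ by Lemma~\ref{lem:identity}. Lemma~\ref{lem:slln} gives $\sum_{i\le n}d_im_{i+j}=\theta u_jV_n+o(V_n)$, and hence
\[
\sum_{t\le n}g_tm_t=sV_n+o(V_n).
\]
On the event $\{\pi_n\to0\}$ we have $d_n\to0$. Another use of Lemma~\ref{lem:slln} then gives, for $j\ge1$,
\[
\sum_{i\le n}d_{i-j}d_i=\sum_{i\le n}d_{i-j}m_i^2+\sum_{i\le n}d_{i-j}m_i(X_i-m_i)=o(V_n).
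\]
Since $d_i^2=m_i^2$, it follows that $\sum_{t\le n}g_t^2=sV_n+o(V_n)$ on this event. There we would have
\[
0\le\sum_{t\le n}(m_t-g_t)^2=(1-s)V_n+o(V_n),
\]
so the event is null.
\end{proof}

For $a,b\in(0,1)$, an \emph{$(a,b)$-marker} for $\theta$ is an $\F$-stopping time $T$ with values in $\{1,\dots,\ell\}\cup\{\infty\}$, for some finite $\ell$, such that
\[
\sfP_\theta(T<\infty,\ T\in\tau)\ge a\qquad\text{and}\qquad\sfP_0(T<\infty)\le b .
\]
Chains of markers will replace the runs of heads used by \citet{lpp}.

\begin{lemma}\label{lem:marker}
Let $\theta>\thk$ be detectable. There is $a\in(0,1)$ such that, for every $b\in(0,1)$, all biases in some neighborhood of $\theta$ have an $(a,b)$-marker.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local} there is $\eta\in(0,1)$ with $\sfP_\theta(\pi_n\ge\eta\text{ infinitely often})\ge3/4$. Let $T$ be the first $n$ with $L_{n-1}(\theta)\ge1/b$ and $\pi_n\ge\eta$. The maximal inequality for nonnegative martingales gives $\sfP_0(T<\infty)\le b$, and Lemma~\ref{lem:detect}(a) gives $\sfP_\theta(T<\infty)\ge3/4$. Choose $\ell$ with $\sfP_\theta(T\le\ell)\ge1/2$, and reset $T$ to $\infty$ when it exceeds $\ell$. Since $\{T=n\}\in\F_{n-1}$, we have $\sfP_\theta(T<\infty,\ T\in\tau)\ge\eta/2$. With $T$ held fixed, this probability is a polynomial in the bias. So $a=\eta/4$ works.
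\end{proof}

\begin{lemma}\label{lem:growth}
Assume \eqref{eq:growth}. Suppose that $\theta>0$ has an $(a,b)$-marker with
\[
\varepsilon=\frac{2\log(1/a)}{\log(1/b)}<\frac\alpha7 .
\]
Then almost surely under $\sfP_\theta$, $V_n\ge U_nn^{-7\varepsilon}$ for all large $n$. In particular $\theta$ is detectable.
\end{lemma}

\begin{proof}
Fix a large $n$; below, $c>0$ denotes constants that do not depend on $n$. Put $k=\lceil2\log n/\log(1/b)\rceil$ and $R=k\ell+r=O(\log n)$, so that $b^k\le n^{-2}$ and $a^k\ge an^{-\varepsilon}$. From each time $s\ge0$, run the marker $k$ times in succession, each run reading the tosses after the previous stop. If all $k$ runs stop, the last at time $t$, flag the time $t+r\le s+R$. Let $D$ be the set of flagged times in $[1,n]$. Note that $\{i\in D\}\in\F_{i-1}$.

\emph{There are few flags.} If $\tau$ misses the window $(s,\min(s+R,n)]$, the tosses in it are fair, and $s$ produces a flag in $[1,n]$ with conditional probability at most $b^k$. Each renewal lies in at most $R$ windows. Hence $\E_\theta|D|\le RU_n+1$. Next,
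\[
\Delta=\theta|D\cap\tau|-\sum_{i\in D}m_i=\sum_{i\in D}(X_i-m_i)-\sum_{i\in D}(X_i-\theta\one\{i\in\tau\})
\]
is a difference of two martingale sums, for the filtrations $\F_i$ and $\F_i\vee\sigma(\tau)$ respectively. So $\E_\theta\Delta^2\le4\E_\theta|D|$. Put $B=n^\varepsilon(RU_n+1)$. With probability at least $1-2n^{-\varepsilon}$ we have $|D|\le B$ and $\Delta^2\le4B$, and then by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\theta|D\cap\tau|\le\sqrt B\,\big(\sqrt{V_n}+2\big).
\end{equation}

\emph{Many flags are renewals.} Let $s_1=0$ and let $s_{j+1}$ be the first renewal at or after $s_j+R$. These times are finite, because \eqref{eq:growth} implies recurrence. Say that trial $j$ succeeds if all $k$ runs from $s_j$ stop at renewals and the resulting flag is a renewal too. By regeneration the trials are i.i.d., with success probability at least $a^ku_r$. Their flags are distinct.

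Let $J=\lfloor U_nn^{-\varepsilon}/R\rfloor$. Each interval $(s_j,s_{j+1}]$ contains at most $R$ renewals, so $N_n\ge JR$ implies $s_{J+1}\le n$. By Lemma~\ref{lem:renewal}, $N_n<JR$ has probability at most $2n^{-\varepsilon}$. The expected number of successes among the first $J$ trials is at least $cU_nn^{-2\varepsilon}/R\ge n^\varepsilon$. By Chebyshev's inequality, fewer than half of the expected number occur with probability at most $4n^{-\varepsilon}$.

Combining these bounds with \eqref{eq:cs}, with probability at least $1-8n^{-\varepsilon}$,
\[
\sqrt{V_n}\ge c\sqrt{U_n}\,n^{-5\varepsilon/2}R^{-3/2}-2\ge\sqrt{U_nn^{-6\varepsilon}} .
\]
Apply Borel--Cantelli along powers of two, and pass to all $n$ using monotonicity of $V_n$ and the last bound of Lemma~\ref{lem:renewal}. Detectability follows from Lemma~\ref{lem:detect}(a).
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
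Since $\theta>\theta_c\ge\thk$, Lemma~\ref{lem:marker} applies. Letting $b\downarrow0$ with $a$ fixed makes $\varepsilon$ in Lemma~\ref{lem:growth} arbitrarily small. Hence $V_{n-r}\ge U_nn^{-o(1)}$ almost surely. Theorem~\ref{thm:hellinger} with $\delta=n^{-2}$ and Borel--Cantelli give $(\widehat\theta_n-\theta)^2V_{n-r}=O(\log n)$ almost surely. The claim follows because $n\le U_n^{1/\alpha}$ for large $n$. \hfill$\blacksquare$

\section{Proof of the Theorem on the Critical Bias}

Both of our examples are perturbations of gap laws with $K(\infty)>0$. In this section $0<\theta<1$, and $\|\cdot\|_p$ is the norm of $L^p(\sfP_0)$. Put $Y_0=Z_0=1$ and, for $n\ge1$,
\[
Y_n=L_n(\theta)-L_{n-1}(\theta),\qquad Z_n=\E_\tau\Big[\one\{n\in\tau\}\prod_{i\in\tau\cap[1,n]}(1+\theta X_i)\Big].
\]
We have $Y_n=\theta X_nA_n$ and $Z_n=(1+\theta X_n)A_n$ for the same $\F_{n-1}$-measurable $A_n$. Hence $y_n=\|Y_n\|_p$ and $z_n=\|Z_n\|_p$ are proportional for $n\ge1$. For $1<p\le2$, the inequality $|x+x'|^p+|x-x'|^p\le2|x|^p+2|x'|^p$ and induction give
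\begin{equation}\label{eq:type}
\Big\|\sum_{i\le n}\beta_iY_i\Big\|_p^p\le\sum_{i\le n}|\beta_i|^py_i^p\qquad\text{for all real }\beta_0,\dots,\beta_n .
\end{equation}
Write $S(K,\theta,p)=\|y\|_{\ell^p}$. By \eqref{eq:type} and Lemma~\ref{lem:detect}(c), $\theta$ is not detectable if $S(K,\theta,p)<\infty$.

\begin{lemma}\label{lem:perturb}
Let $1<p\le2$.
\begin{enumerate}
\item[(a)] Let $K'$ be another gap law, with renewal sequence $u'=u+v$. If $\|y\|_{\ell^1}\|v\|_{\ell^p}<1$, then
\[
S(K',\theta,p)\le\frac{S(K,\theta,p)}{1-\|y\|_{\ell^1}\|v\|_{\ell^p}} .
\]
\item[(b)] If the finite gaps of $K$ are bounded and $S(K,\theta,p)<\infty$, then $y_n$ and $z_n$ decay exponentially.
\end{enumerate}
\end{lemma}

\begin{proof}
A superscript $(s)$ denotes evaluation at the shifted tosses $X_{s+1},X_{s+2},\dots$.

(a) Expanding \eqref{eq:lik} shows that $Y_n$ is the sum of $\prod_{j=1}^l\theta X_{i_j}u_{i_j-i_{j-1}}$ over all chains $0=i_0<\dots<i_l=n$. In the same formula for $K'$, substitute $u'=u+v$ and split each term at its last factor $v$:
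\[
Y_n'=Y_n+\sum_{s=1}^nB_s\,\theta X_s\,Y^{(s)}_{n-s},\qquad B_s=\sum_{0\le i<s}Y_i'v_{s-i}.
\]
Independence gives $y_n'\le y_n+\sum_s\|B_s\|_p\,y_{n-s}$, and \eqref{eq:type} gives $\|B_s\|_p^p\le\sum_{i<s}(y_i')^p|v_{s-i}|^p$. By Young's convolution inequality,
\[
\|y'\|_{\ell^p[0,N]}\le\|y\|_{\ell^p}+\|y\|_{\ell^1}\|v\|_{\ell^p}\|y'\|_{\ell^p[0,N]}.
\]
Rearrange and let $N\to\infty$.

(b) Let $M$ bound the finite gaps. Since $z_s\to0$, there is $n\ge1$ with $\sum_{s=n}^{n+M-1}z_s\le1/2$. If $\tau$ contains $t\ge n+M$, it meets $[n,n+M)$. So $Z_t\le\sum_{s=n}^{n+M-1}Z_sZ^{(s)}_{t-s}$, and hence $z_t\le\frac12\max_{n\le s<n+M}z_{t-s}$. Iterating proves the claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:critical}(i).}
If $\theta_c>\thk$ were detectable, Lemmas~\ref{lem:marker} and~\ref{lem:growth} would make a neighborhood of $\theta_c$ detectable. This contradicts the definition of $\theta_c$.

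For the example, let $H$ be an integer variable with $\Pr(H\ge h)=h^{-1/4}$ for $h=1,2,\dots$. For an integer $M$, let $G$ be the law of a uniform point of $\{1,\dots,MH\}$. Let $K'$ give the gap $1$ with probability $q$, and otherwise a gap drawn from $G$. This law is recurrent and has $\mu_n=O(n^{3/4})$, so \eqref{eq:growth} holds with $\alpha=1/5$ by Lemma~\ref{lem:renewal}. Stopping at time $1$ if $X_1=1$, and never otherwise, is a $(q(1+\theta)/2,1/2)$-marker. Fix $q=0.995$. At $\theta=0.995$ this marker has $\varepsilon<1/35$, so $\theta_c<1$ for every $M$ by Lemma~\ref{lem:growth}.

It remains to arrange that $\theta_c>\thk$. Since $u_n'\ge q^n$, the law $K'$ has $\thk\le t$, where $t=\sqrt{1-q^2}/q<1$. Take $p=3/2$. As $q\|1+tX_1\|_p<q\|1+tX_1\|_2=1$, there is $\theta\in(t,1)$ with $q\|1+\theta X_1\|_p<1$. Let $K$ have $K(1)=q$ and $K(\infty)=1-q$. For this law $u_n=q^n$ and $z_n=(q\|1+\theta X_1\|_p)^n$, so $y\in\ell^1$. Moreover,
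\[
v=u'-u=\sum_{j\ge1}u*\big((1-q)\,G*u\big)^{*j},\qquad\|(1-q)u\|_{\ell^1}=1 .
\]
The uniform law on $m$ points has $\ell^p$-norm $m^{-1/3}$. Condition on independent copies $H_1,\dots,H_j$ of $H$, and use $\Pr(\max_{i\le j}H_i<h)\le\exp(-jh^{-1/4})$ for integers $h$. This gives, with an absolute constant $C$,
\[
\|G^{*j}\|_{\ell^p}\le\E\big(M\max_{i\le j}H_i\big)^{-1/3}\le CM^{-1/3}j^{-4/3}.
\]
Thus $\|v\|_{\ell^p}=O(M^{-1/3})$. For large $M$, Lemma~\ref{lem:perturb}(a) shows that $\theta$ is not detectable under $K'$. Hence $\theta_c\ge\theta>t\geq\thk$. \hfill$\blacksquare$

\medskip
For part (ii), call $K$ \emph{terminating} if $0<K(\infty)<1$ and its finite gaps are bounded. For such a law define
\[
p^*(K,\theta)=\sup\{p\ge1:\|Z_n\|_p\text{ decays exponentially}\}.
\]
This exponent cannot increase when mass is moved from $\infty$ to finite gaps, because $Z_n$ cannot decrease.

\begin{lemma}\label{lem:exponent}
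Let $K$ be terminating and $p^*(K,\theta)<\infty$.
\begin{enumerate}
\item[(a)] For $0<\vartheta<\theta$ we have $1<p^*(K,\theta)<p^*(K,\vartheta)$.
\item[(b)] For every $p>p^*(K,\theta)$ there are $\ell\ge1$ and $x>1$ with $\sfP_0(Z_\ell\ge x)\ge x^{-p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The mean $\E_0Z_n=u_n$ decays exponentially, and $\E_0Z_n^p\le2^{n(p-1)}u_n$. So $p^*(K,\theta)>1$. Let $T_\rho$ multiply each monomial $\prod_{i\in S}X_i$ by $\rho^{|S|}$. The inequality of \citet{bonami} states that $\|T_\rho f\|_{p'}\le\|f\|_p$ when $1<p\le p'$ and $\rho^2(p'-1)\le p-1$. Since $Z_n(\vartheta)=T_{\vartheta/\theta}Z_n(\theta)$, we get $p^*(K,\vartheta)-1\ge(\theta/\vartheta)^2(p^*(K,\theta)-1)$.

(b) Take $p^*(K,\theta)<p'<p''<p$. If the claim failed, $\|Z_n\|_{p''}$ would be bounded. Interpolation with $\|Z_n\|_1=u_n$ would then make $\|Z_n\|_{p'}$ decay exponentially, a contradiction.
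\end{proof}

\begin{lemma}\label{lem:step}
Let $K$ be terminating, let $\eta=K(\infty)$, and let $\kappa>p^*(K,\theta)-1$. For large $M$, form $K^M$ by moving mass $\eta-M^{-\kappa}$ from $\infty$ and spreading it uniformly over $\{1,\dots,M\}$. Let $u+v$ be the renewal sequence of $K^M$. As $M\to\infty$:
\begin{enumerate}
\item[(a)] $\|v\|_{\ell^p}\to0$ for every $p>1+\kappa$;
\item[(b)] for a suitable $n=n(M)$, the total variation distance between the laws of $X_{1:n}$ under $(K^M,\theta)$ and under $\sfP_0$ tends to one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G$ be the added mass, and let primes refer to $K^M$. Then $v=u*G*u'\ge0$, $\|u\|_{\ell^1}=1/\eta$, and $\|v\|_{\ell^1}\le\|u'\|_{\ell^1}=M^\kappa$. Since $\mu_M'\ge\eta(M+1)/2$, Lemma~\ref{lem:renewal} gives $1+U_M'\le4/\eta$. This also bounds the sum of $u'$ over any $M$ consecutive times. Hence $\|v\|_{\ell^\infty}\le4/(\eta M)$, and $\|v\|_{\ell^p}^p=O(M^{\kappa+1-p})$.

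(b) Choose $p$ and $\kappa'$ with $p^*(K,\theta)-1<p-1<\kappa'<\kappa$. Take $\ell$ and $x$ from Lemma~\ref{lem:exponent}(b) for $K$. The event $E=\{Z_\ell\ge x\}$ is increasing in the tosses, and $b=\sfP_0(E)\ge x^{-p}$. Under $K^M$,
\[
\sfP_\theta(E,\ \ell\in\tau)=\E_0[Z_\ell'\one_E]\ge\E_0[Z_\ell\one_E]\ge xb .
\]
Put $k=\lceil\log M/\log x\rceil$, $R=k\ell$, $J=\lfloor M^{\kappa'}\rfloor$, $n=JRM$ and $a=(xb)^k$. Then
\begin{equation}\label{eq:ab}
a\ge Mb^k\qquad\text{and}\qquad Ja/R^2\ge J(xM)^{1-p}/R^2\to\infty .
\end{equation}
Let $E_s$ be the event that the $k$ consecutive blocks of length $\ell$ after time $s$ all lie in $E$. Let $C(X)$ count the $s\in[0,n-R]$ for which $E_s$ occurs. Couple $X^\theta\ge X^0$ as in \eqref{eq:coupling}, so that $X^0$ is fair and independent of $\tau$. Disjoint windows of $X^0$ are independent, so by \eqref{eq:ab}
\[
\operatorname{Var}C(X^0)\le2Rnb^k\le2R^2Ja=o\big((Ja)^2\big).
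\]

For $j\le J$, let $s_j$ be the sum of the first $(j-1)R$ gaps. With probability at least $1-JRM^{-\kappa}\to1$, the first $JR$ gaps are finite. For large $M$ they are then at most $M$, so all $s_j$ lie in $[0,n-R]$. Given $\G_{s_j}$ and $s_j<\infty$, regeneration shows that $X^\theta\in E_{s_j}$ with probability at least $a$. This event is decided by time $s_j+R\le s_{j+1}$. Comparison with a binomial variable shows that it occurs for at least $3Ja/4$ indices $j$, with probability tending to one. On the other hand, the expected number of $j$ with $s_j<\infty$ and $X^0\in E_{s_j}$ is at most $Jb^k\le Ja/M$.

Every $E_s$ is increasing, so $C(X^\theta)-C(X^0)\ge Ja/2$ with probability tending to one. The test that compares $C$ with $\E_0C+Ja/4$ therefore has both error probabilities tending to zero.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:critical}(ii).}
Fix positive $\vartheta_j$ increasing strictly to $\theta_\star$. We construct terminating laws $K_j$, exponents $2=p_0>p_1>\dots>1$ and horizons $n_j$. Let $K_1(1)=q$ and $K_1(\infty)=1-q$, where $q<1$ and $q^2(1+\theta_\star^2)>1$. For this law $z_n=(q\|1+\theta_\star X_1\|_p)^n$, so $p^*(K_1,\theta_\star)<2$.

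Let $D_n(K)$ be the total variation distance between the laws of $X_{1:n}$ under $(K,\theta_\star)$ and under $\sfP_0$. Suppose that $p^*(K_j,\theta_\star)<p_{j-1}$, and that $S(K_j,\vartheta_i,p_i)<\infty$ and $D_{n_i}(K_j)>1-2^{-i}$ for $1\le i<j$. By Lemma~\ref{lem:exponent}(a) we can choose $\kappa$ and $p_j$ with
\[
p^*(K_j,\theta_\star)<1+\kappa<p_j<\min\{p_{j-1},\,p^*(K_j,\vartheta_j)\}.
\]
Then $S(K_j,\vartheta_j,p_j)<\infty$ as well. Set $K_{j+1}=K_j^M$ and $n_j=n(M)$, as in Lemma~\ref{lem:step} with $\theta=\theta_\star$. For $M$ large enough we have $K_{j+1}(\infty)\le2^{-j}$ and, for all $1\le i\le j$,
\[
S(K_{j+1},\vartheta_i,p_i)\le(1+2^{-j})\,S(K_j,\vartheta_i,p_i),\qquad D_{n_i}(K_{j+1})>1-2^{-i}.
\]
The first inequality follows from Lemma~\ref{lem:step}(a) and both parts of Lemma~\ref{lem:perturb}. For $i=j$, the second is Lemma~\ref{lem:step}(b). For $i<j$, it holds because $D_n(K)$ is a continuous function of $K(1),\dots,K(n)$, each of which changes by at most $1/M$. Finally $p^*(K_{j+1},\theta_\star)\le p^*(K_j,\theta_\star)<p_j$, so the induction continues.

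On finite gaps the $K_j$ increase to a law $K_\infty$ of total mass one, which is therefore recurrent. By continuity, $D_{n_i}(K_\infty)\ge1-2^{-i}$ for all $i$, so $\theta_\star$ is detectable. By Fatou's lemma and $\prod_j(1+2^{-j})<\infty$, we have $S(K_\infty,\vartheta_i,p_i)<\infty$ for all $i$, so no $\vartheta_i$ is detectable. Hence $\theta_c=\theta_\star$. \hfill$\blacksquare$

\end{document}
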